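# Sharper Efficiency Bounds for Informational Mechanisms in Nonatomic Congestion Games with Stable Linear Carry-Over on Homogeneous Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about roads from the users it routes, and those users leave congestion behind for later arrivals. For one safe path and $M$ stochastic paths, Li and Duan state that the best price of anarchy (PoA) of an informational mechanism is $1+\frac1{2M+2}$ when observation errors are costless. We study this problem for nonatomic users who do not know their arrival slot. We assume homogeneous and initially empty stochastic paths, a flat error cost below the safe latency, and linear carry-over with mean-square rate $\kappa<1$. We design an anchored optimal recommendation (AOR) mechanism that is exactly Bayesian incentive compatible and explores every stochastic path in every slot. At zero error cost, its PoA is below $1+\frac1{2M+2}$ for every $M$ whenever $\kappa\le\frac12$. If $M(1-\kappa)^2\ge2\kappa$, its PoA comes arbitrarily close to $1+\frac1{4M(1-\kappa)+3}$, and no informational mechanism has a smaller one. For a two-path network with i.i.d. hazards and arrivals, a second mechanism shows that this formula is exact for every $\kappa<1$. It rises from $\frac87$ toward $\frac43$ and replaces the stated value $\frac54$.

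## I. Introduction

Crowdsourced navigation platforms depend on travelers to report road conditions. A recommendation therefore determines both what the platform learns and how much traffic remains for the next arrivals. Selfish users take neither effect into account.

Private recommendations can induce exploration when the unknown conditions are exogenous [6]–[9], and in one-shot routing they sometimes implement the social optimum [10]. Li and Duan [1], [2] study the harder case in which many users arrive together and alter future latencies. For their combined hiding and probabilistic recommendation (CHAR) mechanism, Theorem 2 of [1] states the ratio

$$1+\frac{1}{2(M+1)(1+Mv/N)},\tag{1}$$

where $N$ is the mean number of arrivals and $v$ is the error cost at a particular flow. It also states that no informational mechanism does better. The derivation uses real-valued flows and compares the costs of one steady-state slot, holding the leftover latency and the error cost fixed.

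Their later paper [3] gives the smaller ratio $1+\frac1{4M+3}$ for long-lived users, but traffic there does not affect future path costs. With one arrival per slot and endogenous congestion, ratios of at most $2$ are reported using selective disclosure [4] or side payments [5]. To our knowledge, no earlier work determines how the best ratio depends on the carry-over.

Two issues must be resolved. The first is how to *prevent three kinds of deviation at once*: leaving the safe path, moving to it, and switching between stochastic paths. Removing one can create another. The second is how to *bound the loss under a one-directional externality*, since users delay their successors but not their predecessors. Variational-inequality arguments [11]–[13], on which we build, generally lose a factor under such asymmetry [12].

All our results concern the model of Section II, which has nonatomic users, homogeneous paths, stable linear carry-over and a flat error cost. Our contributions are as follows.

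- *Efficiency limit under carry-over:* Section III proves a lower bound for all informational mechanisms. At $v=0$ it equals $1+\frac1{4M(1-\kappa)+3}$, which exceeds (1) when $\kappa>\frac12+\frac1{4M}$.
- *A mechanism that reaches the limit:* Section IV introduces AOR, which allows correlated arrivals and an unknown, time-varying hazard rate. It matches the lower bound if $M(1-\kappa)^2\ge2\kappa$. At $v=0$ it improves on (1) for all $M$ and all $\kappa\le\frac12$. Thus (1) is neither a lower nor an upper bound in this model.
- *Exact ratios for all $\kappa<1$ under i.i.d. traffic:* We remove the condition on $M$ and $\kappa$ when the paths share one hazard, as they do for $M=1$. We also remove it when hazards are independent across paths and the safe latency is large.

At $\kappa=v=0$ our formula reduces to the value in [3], whose user model is different. Section V gives an asymptotic extension to atomic users and lists what remains open.

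## II. System Model

We first describe the congestion dynamics and then the platform's learning. The network and costs follow [1], specialized to linear dynamics and nonatomic users.

### A. Dynamic Congestion Model

In slot $t\in\{1,2,\dots\}$, a random mass $N(t)$ of users arrives. It takes values in a finite set of positive numbers with maximum $N_{\max}$. A mass $n_0(t)$ takes safe path $0$, whose latency is $\ell_0$, and a mass $n_i(t)$ takes stochastic path $i\in\{1,\dots,M\}$. Stochastic latencies evolve as

$$\ell_i(1)=0,\qquad z_i(t)=\ell_i(t)+n_i(t),\qquad \ell_i(t+1)=\alpha_i(t)z_i(t).\tag{2}$$

The hazard coefficient $\alpha_i(t)$ equals $\alpha_L\in[0,1)$ or $\alpha_H\ge1$. Arrivals and hazards are exogenous. Let $H_t=(N(1),\alpha(1),\dots,\alpha(t-1),N(t))$ be the history, and let $\rho\in(0,1)$ be the discount factor. We consider only histories of positive probability.

**Assumption 1 (homogeneity).** For each $t$, permuting the entries of $\alpha(t)$ leaves the joint law of all arrivals and hazards unchanged.

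**Assumption 2 (stability).** For some $\kappa\in[0,1)$, we have $\sigma_i(t):=\rho\,\mathbb E[\alpha_i(t)^2\mid H_t]\le\kappa^2$ for all $i$ and $t$.

Assumption 1 is vacuous for $M=1$. For any $M$, it holds if the hazards are conditionally independent, given the arrivals and a hidden common rate process $\bar x(t)$, with $\Pr(\alpha_i(t)=\alpha_H)=\bar x(t)$. An unknown constant $\bar x$ with a prior is one example. For $M\ge2$, the assumption excludes path-specific memory in the hazards. Assumption 2 allows occasional amplification by $\alpha_H>1$.

### B. Distributed Learning Model

The travel costs in slot $t$ are

$$c_0(t)=\ell_0+n_0(t),\qquad c_i(t)=z_i(t)+V(n_i(t-1)),$$

where $V$ is the error cost.

A majority vote by a positive mass of users is exact. Hence the platform learns $\alpha_i(t)$ at the end of slot $t$ if $n_i(t)>0$, and receives no report otherwise. Correspondingly, we take $V$ to be flat: $V(n)=v\ge0$ for $n>0$, and $V(0)\ge v$. The error cost in slot 1 is $v$. As in [1], we assume $v<\ell_0$.

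Sums over $i$ run over stochastic paths, and we write

$$b=\ell_0-v>0,\qquad m=M(1-\kappa),\qquad s=\sum_i n_i,\qquad \bar z=\frac1M\sum_i z_i.$$

## III. Problem Formulations and Efficiency Limit

This section formulates the social optimum and the incentive constraints, and then bounds the performance of every informational mechanism.

### A. Problem Formulation for Socially Optimal Policy

We use the Hilbert space of processes whose value in slot $t$ is a function of $H_t$, with inner product

$$\langle u,u'\rangle=(1-\rho)\sum_{t\ge1}\rho^{t-1}\mathbb E[u(t)u'(t)].$$

Define $(K_iu)(1)=0$ and $(K_iu)(t+1)=\alpha_i(t)u(t)$. Assumption 2 gives $\|K_i\|\le\kappa$. Thus $A_i=(I-K_i)^{-1}$ exists, and (2) reads $z_i=A_in_i$.

Put $e_i=A_i^*n_i$ and $\bar e=\frac1M\sum_ie_i$. Then

$$e_i(t)=n_i(t)+\rho\,\mathbb E[\alpha_i(t)e_i(t+1)\mid H_t]\tag{3}$$

is the delay that a marginal user of path $i$ imposes on present and future users. Let $Q_i(u)=\langle u,A_iu\rangle$ and $Q=\sum_iQ_i(n_i)$.

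A *flow* is a nonnegative process $n=(n_0,\dots,n_M)$ with $n_0+s=N$. When the error cost is $v$, its normalized social cost is

$$C(n)=v\langle N,1\rangle+\langle n_0,b+n_0\rangle+Q.$$

Our benchmark $C^*$ is the minimum of $C$ over all flows. It uses all past hazards for free, so no policy that relies on reports costs less.

**Lemma 1.** *Let $\beta=\sqrt{1-\kappa^2}$. Each $Q_i$ is strictly convex, and for all processes $u,u'$,*

$$\|u+\beta A_i^*u'\|^2\le2Q_i(u)+2Q_i(u').\tag{4}$$

*Every flow satisfies $\|\bar z\|^2\le Q/m$ and $\|\bar e\|^2\le Q/m$.*

Inequality (4) is what controls the asymmetry of the externality.

### B. Problem Formulation for Informational Mechanisms

The platform commits to a rule for sending private messages. A user knows this rule and the model, but observes only her own message. In particular, she does not know her arrival slot, and she weights users in slot $t$ by $\rho^{t-1}$.

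This is our formalization of the steady-state beliefs in [1], [8]. It is the stationary belief when the system restarts with probability $1-\rho$ after each slot.

Recommendations are *Bayesian incentive compatible* (BIC) if

$$\langle n_j,c_j-c_k\rangle\le0\qquad\text{for all }j,k\in\{0,\dots,M\},\tag{5}$$

where expectations include any randomization by the platform. Every equilibrium under every message scheme satisfies (5), because a user may take $k$ whenever she would have taken $j$.

Call a flow *symmetric* if relabeling the stochastic paths in the history relabels the flow in the same way. If all its stochastic paths always carry positive mass, the platform knows $H_t$ and can implement it. Averaging over labels then shows that (5) is equivalent to

$$\begin{aligned}R_0&:=\langle n_0,b+n_0-\bar z\rangle\le0,\\ R_1&:=Q-\langle s,b+n_0\rangle\le0,\\ R_2&:=Q-\langle s,\bar z\rangle\le0.\end{aligned}\tag{6}$$

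These conditions exclude, respectively, leaving the safe path, moving to it, and switching between stochastic paths.

### C. Efficiency Limit via PoA Analysis

The *optimal PoA* of a class of instances is the supremum, over the class, of the infimum of social cost divided by $C^*$ over BIC mechanisms. The discount factor is part of the instance.

Let $\hat N=\|N\|^2/\langle N,1\rangle$, which equals $N$ for constant arrivals. Define

$$P(D)=1+\frac1{4D(1+mv/\hat N)-1},$$

with $P(D)=\infty$ if the denominator is not positive.

**Theorem 1.** *Fix $M\ge1$, $\kappa\in[0,1)$, $v\ge0$ and $\hat N>0$. In the model of Section II, the optimal PoA is at least $P(1+m)$. This holds even for constant arrivals, constant hazards and $b=N_{\max}/m$.*

As in [1], the proof uses an instance in which nobody can be persuaded to take the safe path. Counting the leftover traffic replaces the path number $M$ by the effective number $m=M(1-\kappa)$. At $v=0$, the bound exceeds $\frac54$ whenever $m<\frac14$.

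## IV. AOR Mechanism with Persistent Learning

We first show that optimal routing among the stochastic paths already prevents switching between them. We then adjust the use of the safe path to prevent the other two deviations.

### A. Optimal Routing among Stochastic Paths

For $\epsilon\in[0,\frac12]$, let $F_\epsilon$ be the set of flows that satisfy, at every history,

$$s\ge\epsilon N,\qquad n_i\ge\epsilon s/M\quad(i=1,\dots,M).$$

This set is convex. It is also compact in norm, because flows are bounded and each slot has finitely many histories.

**Lemma 2.** *Let $\psi(y,N)$ be a convex polynomial of degree at most two in $y$. Then $C(n)+\langle\psi(n_0,N),1\rangle$ has a unique minimizer in $F_\epsilon$. This minimizer is symmetric and satisfies*

$$\langle s,\bar e\rangle\le Q\le\langle s,\bar z\rangle,\qquad Q\le\|s\|^2/m.\tag{7}$$

Intuitively, a path that receives more users is still faster after they have joined it. So $R_2\le0$ however we choose the virtual cost $\psi$ of the safe path.

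### B. AOR Mechanism Design and Analysis

Put $\chi=b/(b+N_{\max})$ and fix $0<\epsilon\le\min\{\frac12,m\chi\}$. For $\zeta,\delta\ge0$, define

$$n^{\zeta,\delta}=\arg\min_{n\in F_\epsilon}\ C(n)+\frac\zeta2\|n_0\|^2+\frac\delta2\|s-\epsilon N\|^2.\tag{8}$$

The gradient of the penalty with respect to $n_0$ is

$$g=\zeta n_0-\delta(s-\epsilon N)=(\zeta+\delta)(n_0-hN),\qquad h=\frac{(1-\epsilon)\delta}{\zeta+\delta},\tag{9}$$

where $h=0$ if $\zeta=\delta=0$. Thus (8) anchors the social optimum to a hiding policy that sends a fixed share $h$ to the safe path. The idea of combining hiding with recommendations is due to [1]. Here they are combined inside the platform's objective, and no penalty is charged to users.

**Definition 1 (AOR mechanism).** Before slot 1, the platform selects a cheapest flow $n$ with $R_0\le0$ and $R_1\le0$ from the closure of $\{n^{\zeta,\delta}:\zeta,\delta\ge0\}$. In slot $t$, it privately recommends path $j$ to each user with probability $n_j(t)/N(t)$ and discloses nothing else.

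AOR observes every hazard. In particular, for conditionally i.i.d. hazards with unknown rate $\bar x$, the observed hazard frequency converges to $\bar x$ almost surely.

The next two lemmas bound the loss when each penalty is used only if its constraint has no slack.

**Lemma 3.** *Suppose that $n^{\zeta,\delta}$ satisfies $\zeta R_0\ge0$ and $\delta R_1\ge0$. Then $\|g\|^2\le\langle g,\bar e\rangle$.*

**Lemma 4.** *If $n=n^{\zeta,\delta}$ satisfies $\|g\|^2\le\langle g,\bar e\rangle$, then $C(n)-\min_{F_\epsilon}C\le Q/(4D)$, where*

$$D=\begin{cases}1+M(1-\kappa),&\text{if }M(1-\kappa)^2\ge2\kappa,\\[2pt] \frac14(1-\kappa^2)\big(1+\sqrt{2M+1}\big)^2,&\text{otherwise.}\end{cases}\tag{10}$$

A fixed-point argument now gives our main result.

**Theorem 2.** *In the model of Section II, for every $\rho\in(0,1)$, AOR is well defined and BIC. With $D$ as in (10), its cost satisfies*

$$\frac{C^{(\mathrm{AOR})}}{C^*}\le\Big(1+\frac{2\epsilon}{1-\kappa}\Big)P(D).$$

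*Consequently, for fixed $M,\kappa,v,\hat N$ with $M(1-\kappa)^2\ge2\kappa$, the optimal PoA is exactly*

$$1+\frac1{4\big(1+M(1-\kappa)\big)\big(1+M(1-\kappa)v/\hat N\big)-1}.\tag{11}$$

To compare with CHAR, take $v=0$, where (1) is largest. For small $\epsilon$, our bound is below (1) if $4D>2M+3$. This holds for all $M$ when $\kappa\le\frac12$. In the first case of (10), $4D\ge2M+4$. In the second, $M\le3$ and $4D\ge\frac32(M+1+\sqrt{2M+1})>2M+3$.

### C. Exact PoA under I.I.D. Traffic

In two settings, we can remove the condition $M(1-\kappa)^2\ge2\kappa$.

**Theorem 3.** *In the model of Section II, let $(N(t))$ and $(\alpha(t))$ be mutually independent i.i.d. sequences with known laws. Suppose that either*

1. *$\alpha_1(t)=\dots=\alpha_M(t)$ for all $t$, which is automatic for $M=1$; or*
2. *the hazards are independent across paths and $\ell_0\ge v+N_{\max}/m$.*

*Then, for every $\kappa<1$ and $\eta>0$, some BIC mechanism costs at most $(P(1+m)+\eta)C^*$. Hence the optimal PoA of each class is exactly (11).*

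This mechanism starts from the social optimum with $b$ doubled. In static affine routing, that operation produces the selfish equilibrium [11]. With carry-over it need not, so incentive compatibility requires a separate proof.

For $M=1$ and $v=0$, the exact ratio is $1+\frac1{7-4\kappa}$. It is below $\frac54$ precisely when $\kappa<\frac34$.

## V. Extension to Atomic Users and Limitations

The model in [1] has finitely many users with noisy votes. Our upper bounds extend to it in the large-population limit, with approximate incentives.

Take an instance of Section II with integer arrivals. Its *$k$-th atomic version* has $kN(t)$ users, safe latency $k\ell_0$, and error cost $kv+V_0(n_i(t-1))$, where $V_0\ge0$ is any fixed bounded function. A vote by $n$ users reports the hazard with independent noise, and its error probability tends to zero as $n\to\infty$.

**Corollary 1.** *Fix an instance and a mechanism from Theorem 2 or 3. The mechanism has atomic implementations whose cost ratios obey the same upper bound in the limit superior as $k\to\infty$. A user's expected gain from any deviation rule is $o(k)$, while her expected cost is $\Theta(k)$.*

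Flatness cannot simply be dropped when $V$ varies on the same scale as congestion.

**Proposition 1.** *Suppose that $V$ in Section II may be any nonnegative nonincreasing function with $V(N(t))<\ell_0$. Then the optimal PoA, measured against the social optimum for that $V$, is at least $2$, even for $M=1$ and $\kappa=0$.*

Our bounds do not match when $M(1-\kappa)^2<2\kappa$ and Theorem 3 does not apply. In that range, Theorem 2 becomes vacuous as $\kappa\to1$ with $M$ fixed. We also leave open nonlinear carry-over, path-specific hazard memory for $M\ge2$, exact incentives for finite populations, and efficient computation of AOR.

## Appendix

When comparing flows $n$ and $n'$, we write $d_i=n_i-n_i'$ and $d=\sum_id_i=n_0'-n_0$. The quantities $z_i,e_i,Q$ refer to $n$. Expanding the quadratic cost gives

$$C(n)-C(n')=\sum_i\langle z_i+e_i,d_i\rangle-\langle b+2n_0,d\rangle-\|d\|^2-\sum_iQ_i(d_i).\tag{12}$$

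### A. Proof of Lemma 1

Let $(w,T)$ be either $(A_iu,K_i)$ or $(A_i^*u,K_i^*)$. Then $u=w-Tw$ and $Q_i(u)=\langle w-Tw,w\rangle$. Therefore

$$Q_i(u)\ge(1-\kappa)\|w\|^2,\qquad 2Q_i(u)=\|u\|^2+\|w\|^2-\|Tw\|^2\ge\|u\|^2+\beta^2\|w\|^2.$$

The first inequality and convexity of the squared norm give the bounds on $\bar z$ and $\bar e$. The second gives strict convexity. It also gives

$$\begin{aligned}\|u+\beta A_i^*u'\|^2&=\|u\|^2+2\beta\langle A_iu,u'\rangle+\beta^2\|A_i^*u'\|^2\\&\le\big(\|u\|^2+\beta^2\|A_iu\|^2\big)+\big(\|u'\|^2+\beta^2\|A_i^*u'\|^2\big)\\&\le2Q_i(u)+2Q_i(u').\qquad\blacksquare\end{aligned}$$

### B. Proof of Theorem 1

Set $N(t)\equiv N=\hat N$, $\alpha_i(t)\equiv\alpha_L=\kappa$, $V\equiv v$ and $b=N/m$. Both assumptions hold. Under any routing,

$$\bar z(t)=\frac1M\sum_{k=0}^{t-1}\kappa^ks(t-k)\le b.$$

Averaging (5) over deviations from path 0 gives $0\ge\langle n_0,b+n_0-\bar z\rangle\ge\|n_0\|^2$. So every BIC mechanism has $s=N$.

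All $Q_i$ are the same convex form, so the even split is the cheapest such routing. Its cost is $vN+\frac{N^2}{M(1-\rho\kappa)}$, which tends to $vN+N^2/m$ as $\rho\to1$.

Now send the constant mass $y=\frac N{2(1+m)}$ to path 0 and split the rest evenly. As $\rho\to1$, the cost tends to

$$vN+y\Big(\frac Nm+y\Big)+\frac{(N-y)^2}m=vN+\frac{N^2}m-\frac{N^2}{4m(1+m)}.$$

The ratio of the two limits is $P(1+m)$. $\blacksquare$

### C. Proof of Lemma 2

Compactness and strict convexity give a unique minimizer $n$. Uniqueness and Assumption 1 make it symmetric.

*1) Continuation value.* Fix a history $H_t$. For $z\in\mathbb R^M$, let $W(z)$ be the least conditional expected objective over slots $t+1,t+2,\dots$, discounted to slot $t$, when the vector $z(t)$ is replaced by $z$.

The feasible continuations do not depend on $z$, and the objective of each is affine in $z$. Hence $W$ is concave. By Assumption 1, relabeling the hazards from slot $t$ onward preserves the conditional law of the future. Hence $W$ is symmetric.

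Next, $U(z)=W(z)+\frac12|z|^2$ is convex. To see this, sum the identity $2n_iz_i=z_i^2-\ell_i^2+n_i^2$ over future slots. With $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$, we obtain

$$\begin{aligned}&z_i^2+2\,\mathbb E_t\sum_{k\ge1}\rho^kn_i(t+k)z_i(t+k)\\&\qquad=\mathbb E_t\sum_{k\ge0}\rho^k\big(1-\sigma_i(t+k)\big)z_i(t+k)^2+\mathbb E_t\sum_{k\ge1}\rho^kn_i(t+k)^2.\end{aligned}$$

The sums converge by Assumption 2. The right side is jointly convex in $z$ and the continuation, as are the remaining terms of the objective. Minimizing over continuations preserves convexity.

Since $W$ is concave and $U$ is convex, both are differentiable. The continuation of $n$ is optimal at the realized $z(t)$, so its affine objective touches $W$ there. By (3), its slope in coordinate $i$ is $e_i(t)-n_i(t)$. Thus

$$w_i:=\partial_iW(z(t))=e_i(t)-n_i(t).$$

*2) Ordering of paths.* For a symmetric differentiable convex function, $z_i\ge z_j$ implies that the $i$-th partial derivative is at least the $j$-th. We apply this fact to $U$ and $-W$.

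Suppose $n_i(t)>n_j(t)$. Moving a small mass from $i$ to $j$ is feasible, so optimality gives $z_i+w_i+n_i\le z_j+w_j+n_j$. Hence $\partial_iU<\partial_jU$, which forces $z_i<z_j$. In turn, $w_i\ge w_j$ and $e_i>e_j$.

Chebyshev's sum inequality now gives $\sum_in_iz_i\le s\bar z$ and $\sum_in_ie_i\ge s\bar e$ at every history. Since $Q=\sum_i\langle n_i,z_i\rangle=\sum_i\langle n_i,e_i\rangle$, the first part of (7) follows. Finally, Lemma 1 gives $Q\le\langle s,\bar z\rangle\le\|s\|\sqrt{Q/m}$, which is the second part. $\blacksquare$

### D. Proof of Lemma 3

The first-order condition for (8) is

$$\sum_i\langle z_i+e_i,d_i\rangle-\langle b+2n_0,d\rangle\le\langle g,d\rangle\qquad(n'\in F_\epsilon).\tag{13}$$

For $p\in[0,1-\epsilon]$, the flow $n_0'=pN$, $n_i'=(1-p)(n_i+n_0/M)$ belongs to $F_\epsilon$. Substituting it into (13) gives

$$\langle g,n_0-pN\rangle\le(1-p)X_0-pX_1,\tag{14}$$

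where

$$\begin{aligned}X_0&=\langle n_0,\bar z+\bar e-b-2n_0\rangle=\langle n_0,\bar e-n_0\rangle-R_0,\\X_1&=2Q-\langle s,b+2n_0\rangle\ge\langle s,\bar e-n_0\rangle+R_1.\end{aligned}$$

The last inequality uses (7).

We may assume $g\ne0$. We claim that $\zeta>0$ and $\langle g,n_0\rangle>0$. This is clear if $\delta=0$.

If $\delta>0$, then $R_1\ge0$. Since $b+2n_0\le(2-\chi)(b+n_0)$, it follows that $X_1\ge\chi Q$. Completing a square and using Lemma 1 gives $X_0\le\|\bar z+\bar e\|^2/8\le Q/(2m)$. Hence (14) at $p=1-\epsilon$ yields

$$\langle g,\epsilon N-s\rangle\le\Big(\frac\epsilon{2m}-(1-\epsilon)\chi\Big)Q\le0.$$

Therefore $0<\|g\|^2=\zeta\langle g,n_0\rangle+\delta\langle g,\epsilon N-s\rangle\le\zeta\langle g,n_0\rangle$, which proves the claim.

We now have $R_0\ge0$ and $hR_1\ge0$. Since $(1-h)n_0-hs=n_0-hN$, inequality (14) at $p=h$ gives

$$\langle g,n_0-hN\rangle\le\langle n_0-hN,\bar e-n_0\rangle.$$

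Multiplying by $\zeta+\delta$, we obtain $\|g\|^2\le\langle g,\bar e-n_0\rangle\le\langle g,\bar e\rangle$. $\blacksquare$

### E. Proof of Lemma 4

Let $n'\in F_\epsilon$ and $\omega,\lambda\ge0$. By (12) and (13),

$$\begin{aligned}C(n)-C(n')&\le\langle g,d\rangle-\|d\|^2-\sum_iQ_i(d_i)\\&\le\frac{(1-\omega)^2}4\|g\|^2+\sum_i\big(\omega\langle g,d_i\rangle-Q_i(d_i)\big).\end{aligned}$$

Young's inequality and (4), with $u=d_i$ and $u'=\lambda n_i$, give

$$\omega\langle g,d_i+\beta\lambda e_i\rangle\le\frac{\omega^2}2\|g\|^2+Q_i(d_i)+\lambda^2Q_i(n_i).$$

Summing over $i$ and using $\langle g,\bar e\rangle\ge\|g\|^2$, we obtain

$$C(n)-C(n')\le\lambda^2Q+\Gamma\|g\|^2,\qquad\Gamma=\frac{(1-\omega)^2}4+\frac{M\omega^2}2-M\omega\beta\lambda.$$

The hypothesis and Lemma 1 also give $\|g\|^2\le\|\bar e\|^2\le Q/m$.

If $M(1-\kappa)^2\ge2\kappa$, choose $\omega=\frac1{1+m}$ and $\lambda=\frac{\omega\beta}{2(1-\kappa)}$. Then $\Gamma=\frac{\omega^2}4(m^2-2M\kappa)\ge0$, and

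$$\lambda^2+\frac\Gamma m=\frac{\omega^2}4\Big(\frac{1+\kappa}{1-\kappa}+m-\frac{2\kappa}{1-\kappa}\Big)=\frac1{4(1+m)}.$$

Otherwise, put $r=\sqrt{2M+1}$ and choose $\omega=\frac1r$ and $\lambda=\frac1{\beta(1+r)}$. Then $\Gamma=\frac{r-1}{2r}-\frac{r-1}{2r}=0$ and $\lambda^2=\frac1{4D}$. $\blacksquare$

### F. Proof of Theorem 2

*1) Incentive compatibility.* By compactness and uniqueness, $n^{\zeta,\delta}$ is continuous in $(\zeta,\delta)$. Every flow in the closure of this family lies in $F_\epsilon$, is symmetric, and satisfies (7). In particular, $R_2\le0$. We find one such flow with $R_0,R_1\le0$ and

$$C(n)-\min_{F_\epsilon}C\le\frac Q{4D}.\tag{15}$$

For each integer $L\ge1$, let $\Pi$ be the projection onto $[0,L]$. By Brouwer's theorem, the map

$$(\zeta,\delta)\mapsto\big(\Pi(\zeta+R_0(n^{\zeta,\delta})),\ \Pi(\delta+R_1(n^{\zeta,\delta}))\big)$$

has a fixed point $(\zeta_L,\delta_L)\in[0,L]^2$. At this point, $\zeta_L>0$ implies $R_0\ge0$, and $\zeta_L<L$ implies $R_0\le0$. The same holds for $\delta_L$ and $R_1$. Thus Lemmas 3 and 4 give (15) for every $L$. If both coordinates are below $L$ for some $L$, we have the required flow.

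Otherwise, $\max\{\zeta_L,\delta_L\}=L$ for all $L$. Since $\|g\|\le\|\bar e\|\le\|N\|/m$, equation (9) gives $\|n_0-h_LN\|\to0$. Pass to a subsequence along which the flows converge and $h_L\to h$. The limit flow satisfies (15) and $n_0=hN$. By (6), it also satisfies

$$(1-h)R_0+hR_1=hR_2\le0.\tag{16}$$

There are three cases.

- If $h=0$, then $R_0=0$. Also $\delta_L<L$ eventually, so $R_1\le0$.
- If $0<h<1-\epsilon$, both coordinates are eventually positive. Thus $R_0,R_1\ge0$, and (16) forces both to vanish.
- If $h=1-\epsilon$, then $\delta_L>0$ eventually, so $R_1\ge0$. But $s=\epsilon N$, and (7) gives $Q\le\chi N_{\max}\langle s,1\rangle<b\langle s,1\rangle$. This means $R_1<0$, so the case cannot occur.

The set in Definition 1 is therefore nonempty and compact. AOR is BIC and costs no more than the flow $n$ just found.

*2) PoA bound.* By (7), $Q\le\|N\|^2/m$. Hence

$$C(n)\ge v\langle N,1\rangle+Q\ge(1+mv/\hat N)Q.$$

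Together with (15), this gives $C(n)\le P(D)\min_{F_\epsilon}C$.

Let $n^{\rm all}$ split all users evenly among the stochastic paths. It has $Q=\langle N,\bar z\rangle$, so Lemma 1 gives $Q\le\|N\|^2/m$. On the other hand, $z_i\ge n_i$ implies $C^*\ge v\langle N,1\rangle+\|N\|^2/(M+1)$. Thus $C(n^{\rm all})\le\frac2{1-\kappa}C^*$.

If $n^*$ attains $C^*$, then $(1-\epsilon)n^*+\epsilon n^{\rm all}\in F_\epsilon$. By convexity,

$$\min_{F_\epsilon}C\le\Big(1+\frac{2\epsilon}{1-\kappa}\Big)C^*.\tag{17}$$

This proves the upper bound. Letting $\epsilon\to0$ and applying Theorem 1 gives (11). $\blacksquare$

### G. Proof of Theorem 3

Let $n$ minimize $C(n)+b\langle n_0,1\rangle$ over $F_\epsilon$. We take $\epsilon=0$ in case 1 and a small $\epsilon>0$ in case 2. By Lemma 2, $n$ is symmetric and $R_2\le0$.

*1) Cost in both cases.* Put $a_i=(z_i+e_i)/2$. The first-order condition is

$$\sum_i\langle a_i,d_i\rangle\le\langle b+n_0,d\rangle\qquad(n'\in F_\epsilon).\tag{18}$$

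At each history, let $\mu$ be the minimum of $\sum_i\pi_ia_i$ over probability vectors with $\pi_i\ge\epsilon/M$. Then $0\le\mu\le(\bar z+\bar e)/2$, so $\|\mu\|^2\le Q/m$.

Comparisons in (18) that preserve $s$ show that $\sum_in_ia_i=s\mu$. Hence $\sum_ia_id_i\le\mu d$ for every $n'\in F_\epsilon$. The comparison that routes all users according to a minimizing $\pi$ gives

$$\langle n_0,b+n_0\rangle\le\langle n_0,\mu\rangle\le\tfrac12\langle n_0,\bar z+\bar e\rangle.\tag{19}$$

Let $\omega=1/(1+m)$. By (12) and (18),

$$\begin{aligned}C(n)-C(n')&\le\sum_i\big(\omega\langle a_i,d_i\rangle-Q_i(d_i)\big)+\langle(1-\omega)\mu-n_0,d\rangle-\|d\|^2\\&\le\tfrac14\omega^2Q+\tfrac14\|(1-\omega)\mu-n_0\|^2\\&\le\tfrac14\big(\omega Q+(2\omega-1)\|n_0\|^2\big)\le\tfrac14\omega B,\end{aligned}$$

where $B=Q+\|n_0\|^2$. The second line uses $Q_i(d_i-\omega n_i/2)\ge0$. The third uses (19) and $(1-\omega)^2/m=\omega(1-\omega)$.

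Comparing the objective of $n$ with that of $n^{\rm all}$ gives $B\le\|N\|^2/m$. Also $C(n)\ge v\langle N,1\rangle+B$. As in Appendix F, it follows that $C(n)\le P(1+m)\min_{F_\epsilon}C$. In view of (17), it remains to ensure incentives and exploration.

*2) Incentives in case 1.* Here $A_i=A$ for all $i$, and $n_i=s/M$. Taking $n_0'=N$ in (18) gives $R_1\le0$.

Put $Y=AN-N$. By independence, $A^*N-N$ is the constant

$$\sum_{k\ge1}\big(\rho\,\mathbb E\alpha_1(1)\big)^k\,\mathbb EN(1)=\langle Y,1\rangle.$$

Since $\langle s,(A^*-A)s\rangle=0$, inequality (19) gives

$$2MR_0\le\langle N-s,(A^*-A)s\rangle=\langle s,Y\rangle-\langle s,1\rangle\langle Y,1\rangle.\tag{20}$$

We show that this covariance is nonpositive.

The function $U$ of Appendix C is now the same at every history. Given the common latency $\ell$ and arrivals $N$, the per-path flow $x=s/M$ minimizes

$$U\big((\ell+x)\mathbf 1\big)+\tfrac M2x^2+(N-Mx)^2+2b(N-Mx)$$

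over $[0,N/M]$. Its derivative is $\Phi(\ell+x)+(M+2M^2)x-2M(b+N)$, where $\Phi$ is continuous and nondecreasing. The minimizer is the root of this derivative, clipped to $[0,N/M]$. Thus $x$ is nonincreasing in $\ell$, while $\ell+x$ is nondecreasing in both $\ell$ and $N$.

By induction, $\ell(t)$ is nondecreasing in all earlier arrivals and hazards. So $s(t)$ is nonincreasing in them. In contrast, $Y(t)$ is nondecreasing in them and does not involve $N(t)$.

For independent real random variables, a coordinatewise nondecreasing function and a coordinatewise nonincreasing function have nonpositive covariance [14]. After averaging over $N(t)$, this gives $\mathbb E[s(t)Y(t)]\le\mathbb Es(t)\,\mathbb EY(t)$.

Moreover, $\ell(t)$ is a monotone Markov chain started at its least state, so it is stochastically nondecreasing in $t$. Hence $\mathbb Es(t)$ is nonincreasing in $t$, while $\mathbb EY(t)$ is nondecreasing. Chebyshev's sum inequality with weights $(1-\rho)\rho^{t-1}$ shows that the right side of (20) is nonpositive. Thus $R_0\le0$.

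*3) Exploration in case 1.* The flow $n$ may leave the stochastic paths unused, so we mix it with a hiding flow. Let $n^h$ send $hN$ to path 0 and split the rest evenly. Define

$$\Delta(h)=\langle N,b+hN\rangle-(1-h)\langle N,AN\rangle/M.$$

For $n^h$, we have $R_0=h\Delta(h)$ and $R_1=-(1-h)\Delta(h)$. Choose $h=0$ if $\Delta(0)\ge0$. Otherwise choose a root of $\Delta$ in $(0,1)$, which exists because $\Delta(1)>0$. In either case, $R_0,R_1\le0$.

On evenly split flows, $R_2=0$. Both $R_0$ and $R_1$ are convex there, since their quadratic part in $s$ is $\|s\|^2+\langle s,As\rangle/M$. Hence $(1-\theta)n+\theta n^h$ satisfies (6) and explores every stochastic path for each $\theta\in(0,1)$. Its cost tends to $C(n)$ as $\theta\to0$.

*4) Incentives in case 2.* Exploration holds because $\epsilon>0$. By (7), $Q\le N_{\max}\langle s,1\rangle/m\le b\langle s,1\rangle$, so $R_1\le0$.

The optimal objective from slot $t$ onward is a function of $(\ell(t),N(t))$ alone. As a minimum of affine functions, it is concave in the vector $\ell(t)$, and $e(t)$ is a supergradient.

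Changing only $\alpha_i(t)$ from $\alpha_L$ to $\alpha_H$ strictly increases $\ell_i(t+1)$ and leaves the other latencies unchanged. Monotonicity of supergradients shows that $e_i(t+1)$ cannot increase. By independence, (3), and $\rho\,\mathbb E\alpha_i(t)\le\kappa$, we obtain

$$e_i(t)\le n_i(t)+\kappa\,\mathbb E[e_i(t+1)\mid H_t].$$

Each $e_i$ is bounded, since $e_i\le N_{\max}A_i^*1\le N_{\max}/(1-\kappa)$. Averaging over $i$ and iterating therefore gives $\bar e\le N_{\max}/m\le b$. Now (19) implies $R_0\le-\|n_0\|^2\le0$.

Finally, the instances in Theorem 1 belong to both classes, which proves exactness. $\blacksquare$

### H. Proof of Corollary 1

Let $n$ be the flow of the nonatomic mechanism. The platform evaluates $n$ at the reported history and draws recommendations independently. If a report is missing or the reported history is impossible, it recommends uniformly.

All $n_i(t)$ with $i\ge1$ are positive. By induction and the law of large numbers, for each fixed $t$, all reports through slot $t$ are correct with probability tending to one. The user counts divided by $k$ therefore converge to $n(t)$ in probability.

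Individual costs divided by $k$ are at most a constant times $1+\sum_i(A_i1)(t)$, which has finite norm. By dominated convergence, the social cost divided by $k^2$ tends to $C(n)$. Likewise, each expression in (5), divided by $k^2$, has a nonpositive limit. A deviator's own congestion only lowers her gain. Dividing by the expected population $k\langle N,1\rangle$ proves the claims about individual users.

Finally, condition any atomic policy on its random seeds and those of the votes. Its counts divided by $k$ form a flow, so it costs at least $k^2C^*$. $\blacksquare$

### I. Proof of Proposition 1

Let $M=1$, $\alpha_1\equiv0$, $N\equiv1$ and $\ell_0=\eta\in(0,\frac12)$. Set $V(n)=4$ for $n<\frac12+\eta$ and $V(n)=0$ otherwise, with no error cost in slot 1.

Write $x_t=n_1(t)$. Let $I_t$ indicate that $x_t\ge\frac12+\eta$, and put $I_0=1$. Checking the four values of $(I_{t-1},I_t)$ gives

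$$x_t\big(c_1(t)-c_0(t)\big)=x_t\big(2x_t-1-\eta+4(1-I_{t-1})\big)\ge\eta x_t+I_t-I_{t-1}.$$

Taking the discounted sum and using (5), we obtain $\eta\langle x,1\rangle\le1-\rho$. Every BIC mechanism therefore costs at least $\|1-x\|^2\ge1-2(1-\rho)/\eta$.

The constant policy $x_t=\frac12+\eta$ costs $\frac12+\frac\eta2+\eta^2$. Letting $\rho\to1$ and then $\eta\to0$ gives the ratio $2$. $\blacksquare$
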